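# A COMPUTATIONAL PHASE TRANSITION IN LEARNING NONSINGULAR PHYLOGENIES

Claude

*Autonomous unpublished manuscript*

We determine how many samples a polynomial-time algorithm needs in order to learn a nonsingular Markov model on a given tree with $n$ leaves. With no limit on time, about $n$ samples always suffice. Suppose that all singular values on all edges are at least $\theta$, and let $a=\log_2(1/2\theta^2)$. If learning parity with noise is hard, then for four states the sample exponent of efficient learning is $1$ above $\theta_c=2^{-(5+\sqrt5)/8}\approx0.534$, and is $a+a/(4a+1)>1$ below it. This holds for shallow trees whose transition probabilities are not too small; both restrictions can be dropped when $\theta\le1/6$. It follows that efficient learning fails as soon as the determinants may tend to $0$, which answers a question of Mossel and Roch.

**1. Introduction.** A phylogeny is a Markov model on a tree in which only the states of the leaves are observed. Each site of an alignment provides one sample, so the number of samples is limited by the length of the sequences. This paper asks how many additional samples are needed when the learner must also be fast.

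Mossel and Roch [16] showed that phylogenies can be learned in polynomial time when the transition matrices are nonsingular. They also showed, adapting [12], that singular matrices can encode parity with noise. Their algorithm uses a number of samples that is a polynomial in $n$ whose degree grows as the determinants shrink. Exhaustive search, on the other hand, needs only $O(n\log n)$ samples for any model. It is natural to ask whether this discrepancy can be removed, or whether part of the hardness of parity survives among nonsingular models.

Earlier work falls into three groups.

- Spectral methods [1, 11, 16] are efficient, with sample bounds that are polynomial in the inverse singular values.
- For two states, no nonsingularity is needed [6]. The best bound we know for latent Ising models on a given tree is $\tilde O(n^4/\varepsilon^2)$, due to Choo, Dagan, Daskalakis and Kandiros [5]. They leave open whether their setting has a gap between statistical and computational sample complexity.
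- The number of samples needed to recover the *topology* has a phase transition, located for the Ising model at the Kesten–Stigum bound $\theta=2^{-1/2}$ [7, 15, 19]. That transition is information-theoretic. Computational barriers for estimating the *root state* are studied in [13].

We show that learning the *distribution* has a transition of its own, which is purely computational, and we find the sample exponent on both sides of it. Separations between statistical and computational sample complexity go back to [8]. Here the exact size of the separation follows from the noisy parity assumption of [16] alone.

The algorithm is outlined in Section 2 and analyzed in Section 3. The lower bound is proved in Section 4.

1.1. *Definitions and results.* Let $\mathcal T$ be a tree with $n$ leaves and internal degrees $3$. A Markov model on $\mathcal T$ gives each vertex $v$ a state $X_v\in[k]$ with marginal $\pi_v$. For adjacent $u,v$ let $P^{uv}_{ij}=\mathbb P[X_v=j\mid X_u=i]$. The *singular values of the edge* are those of
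$$\operatorname{diag}(\pi_u)^{1/2}\,P^{uv}\operatorname{diag}(\pi_v)^{-1/2},$$
that is, of conditional expectation from $L^2(\pi_v)$ to $L^2(\pi_u)$. They do not depend on the orientation, and their product is $|\det P^{uv}\det P^{vu}|^{1/2}$.

DEFINITION 1. A model is *$(\theta,\kappa)$-nonsingular* if all singular values of all edges are at least $\theta$, and $\pi_v(i)\ge n^{-\kappa}$ for all $v,i$. It is *regular* if, in addition, all entries of all $P^{uv}$ are at least $n^{-\kappa}$ and $\mathcal T$ has diameter at most $n^\kappa$.

One should think of $\kappa$ as arbitrarily small. A *learner* receives $\mathcal T$, an accuracy $\varepsilon$ and independent samples of the leaf states. With probability at least $2/3$ it must output a distribution within total variation distance $\varepsilon$ of the leaf distribution, in a form that allows probabilities to be evaluated in polynomial time. It is *proper* if the output is a $k$-state model on $\mathcal T$. Put
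$$a=\log_2\frac1{2\theta^2},\qquad \theta_c=2^{-(5+\sqrt5)/8},\qquad
\alpha(\theta)=\begin{cases}1,&\theta\ge\theta_c,\\[2pt] a+\dfrac{a}{4a+1},&\theta\le\theta_c.\end{cases}$$
The two expressions agree at $\theta_c$, where $a=(1+\sqrt5)/4$.

THEOREM 1. *There is an absolute constant $C$ such that, for all fixed $k\ge2$, $\theta\in(0,1)$ and $\kappa>0$, and all large $n$, there are proper learners running in time $\mathrm{poly}(n,1/\varepsilon)$ that use*

(a) *$n^{\alpha(\theta)+C\kappa}\,\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ samples on regular $(\theta,\kappa)$-nonsingular models;*

(b) *$n^{\max\{4,\alpha(\theta)\}+C\kappa}\,\varepsilon^{-4}\,\mathrm{polylog}(1/\varepsilon)$ samples on all $(\theta,\kappa)$-nonsingular models.*

The *noisy parity assumption* states that for some constant $\beta_0\in(0,1)$, which we may take rational, no polynomial-time algorithm finds an unknown set $T\subseteq[m]$ from examples $(\omega,\ \xi\prod_{j\in T}\omega_j)$. Here $\omega$ is uniform in $\{\pm1\}^m$ and $\xi$ is an independent sign with mean $\beta_0$.

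THEOREM 2. *Let $k=4$ and make the noisy parity assumption. For all $\theta\in(0,1)$ and $\kappa,\delta>0$ there is an $\varepsilon>0$ such that no polynomial-time learner, proper or not, learns regular $(\theta,\kappa)$-nonsingular models from $O(n^{\alpha(\theta)-\delta})$ samples.*

Thus the optimal exponent for regular models lies between $\alpha(\theta)$ and $\alpha(\theta)+C\kappa$. For $\theta\le1/6$ we have $\alpha(\theta)>4$, and the same conclusion holds without regularity. For comparison we record a standard fact, proved in the Appendix.

PROPOSITION 1. *With unlimited time, $O(n\varepsilon^{-2}\log(n/\varepsilon))$ samples suffice for all $k$-state models. For $k=4$, $\varepsilon\le0.4$ and any $\theta<1$, $\kappa>0$, regular $(\theta,\kappa)$-nonsingular models require $\Omega(n)$ samples for infinitely many $n$.*

So efficient learning attains the statistical exponent precisely when $\theta\ge\theta_c$.

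The first open problem in [16] asks whether general trees remain learnable with determinants $\Omega(n^{-c})$, or even $\Omega(\log^{-c}n)$. They do not.

COROLLARY 1. *Make the noisy parity assumption and let $\beta_n\to0$, however slowly. Four-state models with uniform marginals and $\beta_n<|\det P^{uv}|\le1/2$ cannot be learned in time $\mathrm{poly}(n,1/\varepsilon)$, even on a given tree.*

1.2. *Origin of the exponent.* The following is only a heuristic. To learn how a subtree depends on the hidden state above it, we estimate that state from a neighboring subtree. In the worst case the neighbor is a complete binary tree of depth $d$, and the best linear estimator has variance about $2^{ad}$.

The weights of this estimator are unknown. Estimators for two sibling subtrees of height $h$ can be aligned with each other using $2^{2ah}$ samples. This leaves $p=2^{d-h}$ blocks that are not aligned, and using them as they are costs a factor $\sqrt p$. Solving $2^{2ah}=2^{ad}\sqrt p$ for $h$ gives a cost of $2^{(a+a/(4a+1))d}$.

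There are about $n/2^d$ subtrees of depth $d$, and their errors add in relative entropy. The total is therefore dominated by the bottom of the tree when $\theta>\theta_c$ and by the top when $\theta<\theta_c$.

**2. Overview of the algorithm.** Decreasing $\theta$ enlarges the class of models, so in Sections 2 and 3 we assume $\theta\le\theta_c$. Then
$$\alpha=a+\frac a{4a+1}=\frac{2a(2a+1)}{4a+1}\ge1 .$$

2.1. *Reference sets.* Root $\mathcal T$ at a leaf $r$, and let $H$ be its height. For $v\ne r$ let $A_v$ be the set of leaves below $v$, called the *clade* of $v$. We define a reference set $B_v$ as follows.

- If $v$ is the child of $r$, then $B_v=\{r\}$.
- If the sibling of $v$ is a leaf, then $B_v$ consists of that leaf.
- Otherwise $B_v$ is the smaller of the clades of the sibling's two children.

If $u$ is the parent of $v$, then $X_{A_v}$ and $X_{B_v}$ are independent given $X_u$. Let $w_v=|B_v|$. At most $n/w$ vertices have two child clades of size at least $w$. Hence $\sum_vw_v=O(n\log n)$, and for every real $s$,
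$$\sum_v w_v^{s}=O\big(n^{\max\{1,s\}}\log n\big).\tag{1}$$

2.2. *Candidates.* Let $\mu$ be the reciprocal of an integer, of order $\varepsilon^2/(n\log n)$. Let $\mathcal N$ be the set of stochastic matrices whose entries are positive multiples of $\mu$. For any stochastic $P$, rounding $(1-k\mu)P$ upward and assigning the leftover mass gives $\tilde P\in\mathcal N$ with $\tilde P\ge(1-k\mu)P$ entrywise.

A *candidate* $Q$ at $v$ assigns matrices from $\mathcal N$ to the edge $(u,v)$ above $v$ and to all edges below $v$. It defines laws $Q_i$ for $X_{A_v}$ given $X_u=i$. If $P_i$ are the true conditional laws, its *error* is
$$e(Q)=\sum_i\pi_u(i)\,\mathrm{KL}(P_i\,\|\,Q_i).$$
Suppose $Q$ is formed from candidates $Q^1,Q^2$ at the children of $v$ and the rounding of $P^{uv}$. The chain rule and data processing give
$$e(Q)\le e(Q^1)+e(Q^2)+2k\mu.\tag{2}$$
When $v$ is a leaf, the first two terms are absent.

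2.3. *Subroutines.* The algorithm works upward and keeps a list of candidates at each vertex. At $v$ it forms all combinations of the children's lists with $\mathcal N$. It then prunes this family to a fixed polynomial size, using three subroutines.

1. PROXY builds a vector of statistics of $X_{B_v}$ whose span contains unbiased estimators of all functions of $X_u$. It does not identify these estimators.
2. LIST uses that vector to estimate expectations involving $X_u$. It returns a short list of answers, one of which is accurate.
3. SELECT keeps, for each possible answer, the candidate that appears best.

No transition matrix is ever claimed to be close to the true one.

Linear ancestral estimators are classical; see [10], and [17] for estimated weights. The $\sqrt p$ phenomenon behind LIST is familiar from [4, 14]. SELECT combines unbiased losses for noisy labels [18] with a min–max comparison as in [2].

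**3. Error analysis.** Throughout, $n$ is large. We write $x\lesssim y$ if $x\le n^{O(\kappa)}\mathrm{polylog}(1/\varepsilon)\,y$, with an absolute constant in the exponent. This absorbs factors $n^{o(1)}$. *With high probability* (w.h.p.) means with probability $1-O(n^{-3})$.

Scalar expectations are estimated by medians of means. From $N$ samples, this estimates polynomially many expectations simultaneously w.h.p., each with squared error $\lesssim\text{variance}/N$. Successive stages use fresh samples.

3.1. *Proxies.* Fix $v$, with parent $u$, and write $B=B_v$ and $w=w_v$. A *proxy of dimension $p$ and cost $V$* is a function $U$ of $X_B$, with values in $\mathbb R^p$, such that $\mathbb E[UU^T]\preceq I$ and every $f\in L^2(\pi_u)$ satisfies
$$f(X_u)=\mathbb E[\langle c,U\rangle\mid X_u]\quad\text{for some $c$ with }|c|^2\le V\|f\|^2.$$

We first pass to a homogeneous part of the clade. Let $t=\lceil\sqrt{\log_2n}\,\rceil$ and $b=\lfloor2^t/(\log_2n)^2\rfloor$.

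LEMMA 1 (Skeleton). *The subtree carrying $B$ contains a complete $b$-ary tree of some height $\ell$, with $2^{t\ell}\le2w$, in the following sense. Its root is at distance less than $t$ from the top of the subtree, the children of each vertex are descendants at distance exactly $t$, and its leaves belong to $B$.*

PROOF. The sum of $2^{-\text{depth}}$ over $B$ equals $1$. Leaves deeper than $\log_2w+1$ contribute at most $1/2$. So for some $d\le\log_2w+1$ there are at least $2^d/(2\log_2w+4)$ leaves at depth $d$.

Let $\ell=\lfloor d/t\rfloor$. The *density* of a vertex at depth $d-jt$ is the number of these leaves below it, divided by $2^{jt}$. Some vertex $z_0$ at depth $d-\ell t$ has density at least $1/(2\log_2w+4)$.

Call the leaves at depth $d$ *good*. Call a higher vertex good if it has at least $b$ good descendants at distance $t$. By induction, a vertex at depth $d-jt$ that is not good has density at most $jb/2^t$. Since $\ell b/2^t=O((\log n)^{-3/2})$, the vertex $z_0$ is good. □

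LEMMA 2 (PROXY). *From $\lesssim w^\alpha$ samples one computes w.h.p. a proxy with known bounds $V$ and $p$ satisfying $V\sqrt p\lesssim w^\alpha$.*

PROOF. Let $x\in\mathbb R^{kw}$ be the vector of indicators of the states of the leaves in $B$, so that $|x|^2=w$. Let $\Gamma=\mathbb E[xx^T]$. By the matrix Bernstein inequality [20], its empirical version $\hat\Gamma$ from $O(w\log n)$ samples satisfies w.h.p.
$$\tfrac12(\Gamma+I)\preceq\hat\Gamma+I\preceq2(\Gamma+I).$$
Equip coefficient vectors with the norm $\|c\|_*^2=c^T(\hat\Gamma+I)c$. Say that a subspace $E$ has *cost $V$ at $z$* if every $f\in L^2(\pi_z)$ equals $\mathbb E[\langle c,x\rangle\mid X_z]$ for some $c\in E$ with $\|c\|_*^2\le V\|f\|^2$.

We attach a subspace to each skeleton vertex, supported on the leaves below it. A leaf gets its own $k$ coordinates, with cost $V_0=4n^\kappa$. We use two operations.

*Summing.* Suppose that the skeleton children $z_1,\dots,z_b$ of $z$ have spaces $E_j$ of cost $V$. Given $f$ with $\|f\|=1$, nonsingularity provides $f_j$ with $\mathbb E[f_j(X_{z_j})\mid X_z]=f(X_z)$ and $\|f_j\|\le\theta^{-t}$. Let $c_j\in E_j$ represent $f_j$, and let $c$ be the average of the $c_j$. Then $c$ represents $f$.

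The $c_j$ have disjoint supports, and the $\langle c_j,x\rangle$ are independent given $X_{z_1},\dots,X_{z_b}$. Therefore
$$c^T(\Gamma+I)c\le\theta^{-2t}+b^{-2}\sum_jc_j^T(\Gamma+I)c_j .$$
So $\sum_jE_j$ has cost $2\theta^{-2t}(1+2V/b)$ at $z$.

*Reducing.* Let $z,z'$ be skeleton siblings with spaces of dimension at most $kb$ and cost $V$. Let $Y,Y'$ be the vectors of statistics given by $\|\cdot\|_*$-orthonormal bases of these spaces. Let $\varphi$ be an orthonormal basis of $L^2(\pi_z)$, and put
$$F=\mathbb E[Y\varphi(X_z)^T],\qquad F'=\mathbb E[Y'\varphi(X_z)^T].$$
Write $s_k$ for the $k$th singular value. The cost bound says that $s_k(F)\ge V^{-1/2}$. As $z'$ is within distance $2t$ of $z$, we also have $s_k(F')\ge\theta^{2t}V^{-1/2}$. By conditional independence, $M=\mathbb E[YY'^T]$ equals $FF'^T$. So $M$ has rank $k$ and $s_k(M)\ge\theta^{2t}/V$.

Conditioning on $X_z$ shows that the entries of $YY'^T$ have second moments at most $4n^\kappa$. Thus $\lesssim V^2$ samples give $\hat M$ with $\|\hat M-M\|\le s_k(M)/10$. Let $\Pi$ project onto the top $k$ left singular vectors of $\hat M$. Then $\|(I-\Pi)M\|\le s_k(M)/5$. Hence $|\Pi y|\ge|y|/2$ on the column space of $M$, which is also that of $F$. It follows that $s_k(\Pi F)\ge s_k(F)/2$. The range of $\Pi$ therefore gives a space of dimension $k$ and cost $4V$ at $z$.

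We sum at every height. We also reduce at heights $1,\dots,j_*$, where $j_*=\lfloor\ell(2a+1)/(4a+1)\rfloor$. These heights are less than $\ell$, so siblings exist. The costs obey
$$V_j\le8\theta^{-2t}(1+2V_{j-1}/b).$$
Here $16\theta^{-2t}/b=2^{at}\,O(\log^2n)$, there are $O(\sqrt{\log n})$ steps, and $\theta^{-t}=n^{o(1)}$. Hence $V_j\lesssim2^{atj}$. The reductions use $\lesssim2^{2atj_*}\lesssim w^\alpha$ samples.

Moving from the skeleton root to $u$ multiplies the cost by at most $\theta^{-2(t+2)}$. Let $U$ be the statistics of an orthonormal basis of the final space, divided by $\sqrt2$. Then $U$ is a proxy with $V\lesssim w^a$ and $p\le kb^{\ell-j_*}\lesssim w^{2a/(4a+1)}$. □

3.2. *Expectations involving the hidden state.* The next lemma pays only $\sqrt p$ for the dimension. It is also important that the length of the list does not depend on the number of test functions.

LEMMA 3 (LIST). *Let $U$ be a proxy of dimension $p$ and cost $V$. Let $\mathcal G$ be a polynomial-size family of functions of $X_{A_v}$ with $\mathbb Eg^2\le1$, and let $\zeta\in(0,1)$ be at least inverse polynomial. From $\lesssim V\sqrt p/\zeta^2$ samples one computes in polynomial time $O(\zeta^{-k})$ maps $\psi:\mathcal G\to\mathbb R$ such that, w.h.p., for each state $i$ one of them satisfies*
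$$\big|\psi(g)-\mathbb E[g\,\mathbf 1\{X_u=i\}]\big|\le\zeta\qquad\text{for all }g\in\mathcal G .$$

PROOF. Let $y_g=\mathbb E[gU]$, and note that $|y_g|\le1$. Let $\Pi$ be the orthogonal projection onto the span of the $k$ vectors $\mathbb E[U\mid X_u=j]$. It is unknown to the algorithm. By conditional independence, $\Pi y_g=y_g$ and
$$\mathbb E[g^2UU^T]\preceq n^\kappa I.\tag{3}$$

Let $\hat y_g$ be the mean of $gU$ over $N_0$ samples, and put $\lambda=2\sqrt{kn^\kappa/N_0}$. By (3) and Markov's inequality, with probability at least $1/2$,
$$|\Pi\hat y_g-y_g|\le\lambda,\qquad|\hat y_g-y_g|\le\lambda\sqrt p.\tag{4}$$
Repeat this $O(\log(n|\mathcal G|))$ times and keep all the vectors obtained. W.h.p. each $g$ has a vector satisfying (4). In the analysis, $\hat y_g$ denotes that vector.

Fix $i$. There is a $c$ with $|c|\le\sqrt V$ such that $\mathbb E[g\mathbf 1\{X_u=i\}]=\langle c,y_g\rangle$ for all $g$. We claim that a short combination of at most $k$ stored vectors can replace $c$.

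Among the vectors $\Pi\hat y_g$, choose a basis of their span of maximum volume. Let $W$ be the matrix with these columns $\Pi\hat y_{g_l}$; there are at most $k$ of them. By Cramer's rule, every $\Pi\hat y_g$ is a combination of the columns with coefficients in $[-1,1]$.

Put $\tau=\lambda p^{1/4}$. Write $c=c_1+c_2$, where $c_1$ is the projection of $c$ onto the left singular directions of $W$ with singular value at least $\tau$. Then $c_1=W\gamma$ with $|\gamma|\le\sqrt V/\tau$, while $|W^Tc_2|\le\tau\sqrt V$. Set $\hat c=\sum_l\gamma_l\hat y_{g_l}$, so that $\Pi\hat c=c_1$. By (4),
$$|\hat c|\le\sqrt V+\sqrt k\,|\gamma|\,\lambda\sqrt p\le(1+\sqrt k)\sqrt V\,p^{1/4},\tag{5}$$
$$|\langle c-\hat c,y_g\rangle|=|\langle c_2,y_g\rangle|\le|\langle c_2,\Pi\hat y_g\rangle|+\lambda\sqrt V\le(\sqrt k\,\tau+\lambda)\sqrt V .$$
The last bound is at most $\zeta/10$ for some $N_0=O(n^\kappa V\sqrt p/\zeta^2)$. This proves the claim.

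The algorithm enumerates all combinations $\hat c$ of at most $k$ stored vectors whose coefficients are bounded by $\sqrt V/\tau$ and lie on a sufficiently fine inverse-polynomial grid. It retains those whose norm is at most twice the bound (5). For each $i$, one of them reproduces the target within $\zeta/5$.

For each retained $\hat c$ and each $g$, estimate $\mathbb E[g\langle\hat c,U\rangle]$ within $\zeta/10$. By (3) and (5) this takes $\lesssim V\sqrt p/\zeta^2$ fresh samples. Each $\hat c$ thus gives a map $\psi$. Discard the maps of supremum norm greater than $2$, and output a maximal $\zeta/2$-separated subset of the rest. Each target has norm at most $1$, so it is within $\zeta$ of an output.

Finally, every $\psi$ lies within $\zeta/10$ of the span of the $k$ targets. A volume bound in that span shows that there are $O(\zeta^{-k})$ outputs. □

3.3. *Pruning.* Since errors accumulate over many levels, we need a selection rule with leading constant close to $1$.

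LEMMA 4 (SELECT). *There is a factor $R\lesssim1$ with the following property. Let $\mathcal Q$ be a polynomial-size family of candidates at $v$, let $0<\gamma\le1/2$, and let $Rw_v^\alpha\le N\le\mathrm{poly}(n,1/\varepsilon)$. Given the proxy of Lemma 2 and $N$ samples, one computes in polynomial time a subfamily of size $O(N^{k^2})$ that w.h.p. contains a $\hat Q$ with*
$$e(\hat Q)\le(1+8\gamma)\min_{Q\in\mathcal Q}e(Q)+4\eta_v .$$
*One may take*
$$\eta_v=\frac{R(|A_v|+w_v^\alpha)}{\gamma N}\quad\text{for regular models},\qquad
\eta_v=\frac{R|A_v|}{\gamma N}+\sqrt{\frac{Rw_v^\alpha}N}\quad\text{in general}.$$

PROOF. For $Q,Q'\in\mathcal Q$ define the functions
$$g_0=\ln\frac{Q'_1}{Q_1},\qquad g_i=\ln\frac{Q'_i}{Q'_1}-\ln\frac{Q_i}{Q_1}\quad(i\in[k]).$$
Then
$$e(Q)-e(Q')=\mathbb Eg_0+\sum_{i=1}^k\mathbb E[g_i\mathbf 1\{X_u=i\}].\tag{6}$$
Write $L=\ln(1/\mu)$ and $\bar e=e(Q)+e(Q')$. All entries of candidate matrices are at least $\mu$. Hence $|g_i|\le2L$ for $i\ge1$, and $Q_j\ge\mu^{|A_v|}$ everywhere.

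*Second moments.* Let $z_j=\ln(P_j/Q_j)$, and define $z'_j$ likewise. The function $\phi(z)=z+e^{-z}-1$ satisfies $\mathbb E_{P_j}\phi(z_j)\le\mathrm{KL}(P_j\|Q_j)$. It also satisfies $3\phi(z)\ge\min\{z^2,1\}$, and $3K\phi(z)\ge z^2$ whenever $z\le K$ and $K\ge1$.

We have $z_j,z_j'\le|A_v|L$ and $g_0=z_{X_u}-z'_{X_u}-g_{X_u}$. Therefore
$$\mathbb Eg_0^2\le9|A_v|L\,\bar e+3\sum_{i\ge1}\mathbb Eg_i^2.\tag{7}$$

In a regular model, the law of $X_{A_v}$ is at most $n^\kappa P_j$ for every $j$, and $\mathrm{KL}(P_j\|Q_j)\le n^\kappa e(Q)$. Since $g_i=z_i-z_1-z'_i+z'_1$ and $|g_i|\le2L$, the square $g_i^2$ is at most $16L^2$ times the sum of $\min\{z^2,1\}$ over these four terms. So for regular models,
$$\mathbb Eg_i^2\lesssim\bar e\qquad(i\ge1).\tag{8}$$

*Estimates.* Estimate each $\mathbb Eg_0$ directly. For each function $g=g_i$ with $i\ge1$, the empirical second moment and Bernstein's inequality give w.h.p. a number $s(g)>0$ with
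$$\mathbb Eg^2\le s(g)^2\lesssim\mathbb Eg^2+1/N .$$
Apply Lemma 3 to the functions $g/s(g)$, with $1/N\le\zeta^2\lesssim w_v^\alpha/N$. Each $k$-tuple of maps from the list yields, through (6), estimates $\Delta(Q,Q')$ of all the differences $e(Q)-e(Q')$. For the correct tuple, (7) gives
$$\big|\Delta(Q,Q')-e(Q)+e(Q')\big|^2\lesssim\frac{|A_v|\,\bar e}N+\frac{w_v^\alpha}N\Big(\sum_{i\ge1}\mathbb Eg_i^2+\frac1N\Big).$$
Use (8) in the regular case and $|g_i|\le2L$ in general. By the inequality of arithmetic and geometric means, for a suitable $R$,
$$\big|\Delta(Q,Q')-e(Q)+e(Q')\big|\le\gamma\bar e+\eta_v.\tag{9}$$

*Selection.* For each tuple, keep a minimizer of $\max_{Q'}\Delta(Q,Q')$. Let $\hat Q$ be the one kept for the correct tuple, and let $Q^*$ minimize $e$ on $\mathcal Q$. By (9), $\Delta(Q^*,Q')\le2\gamma e(Q^*)+\eta_v$ for every $Q'$. So $\Delta(\hat Q,Q^*)$ obeys the same bound. Applying (9) again,
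$$(1-\gamma)e(\hat Q)\le(1+3\gamma)e(Q^*)+2\eta_v,$$
which gives the claim. □

3.4. *Total error.* We can now assemble the pieces.

PROOF OF THEOREM 1. Build all proxies first. They can share the same $\lesssim n^\alpha$ samples. Then run SELECT at every vertex, from the bottom up, with $\gamma=1/(2H)$. All lists have a fixed polynomial size, so the running time is polynomial.

Let $e_v$ be the least error in the list at $v$. By (2) and Lemma 4,
$$e_v\le(1+4/H)\Big(2k\mu+\sum_{v'\text{ child of }v}e_{v'}\Big)+4\eta_v .$$
So the list at the child of $r$ contains a candidate of error $O(n\mu+\sum_v\eta_v)$. Put $R'=R\log^3n$.

(a) Use one batch of $N=R'H^2n^\alpha/\varepsilon^2$ samples for all vertices of the same depth. Since $\sum_v|A_v|\le nH$, (1) gives $\sum_v\eta_v=o(\varepsilon^2)$. There are $H\le n^\kappa$ batches, so the total is $\lesssim n^\alpha/\varepsilon^2$.

(b) Give each $v$ its own batch of $N_v=R'(n^3+n^2w_v^{\alpha-2})/\varepsilon^4$ samples. Since $H\le n$,
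$$\eta_v\le\frac{2\varepsilon^4}{n\log^3n}+\frac{\varepsilon^2w_v}{n\log^{3/2}n}.$$
By (1), $\sum_v\eta_v=o(\varepsilon^2)$ and $\sum_vN_v\lesssim n^{\max\{4,\alpha\}}/\varepsilon^4$.

In both cases, complete each final candidate with the empirical law of $X_r$. By Pinsker's inequality, one of the resulting models is within $\varepsilon/20$ of the truth. These models can be sampled and evaluated efficiently. A Scheffé tournament [9] finds one within $\varepsilon$, using $O(\varepsilon^{-2}\log(n/\varepsilon))$ further samples. A union bound over the vertices completes the proof. □

**4. Hardness of learning from fewer samples.** We start from the parity model of [12, 16] and replace its leaves by deep nonsingular subtrees. These subtrees necessarily leak the hidden partial parities. The main task is to bound the leak sharply when the edges carry unknown signs.

4.1. *Broadcasting with unknown signs.* Consider a complete binary tree of depth $d$. Give each edge $e$ an independent uniform sign $s_e$, which stays fixed across samples. In each sample the root has a uniform value in $\{\pm1\}$. Crossing $e$ multiplies the value by an independent sign of mean $s_e\theta$.

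Take $N$ samples. Let $\sigma_v\in\{\pm1\}^N$ be the values at $v$, and let $D_v$ be all the values at the leaves below $v$.

The *magnetization* of a vertex in one sample is the conditional mean of its value, given the leaves below it and the edge signs. Its law does not depend on the signs. The following bound is proved in the Appendix. The case $q=2$ is classical [3, 10].

LEMMA 5 (Moments). *Let $2\theta^2<1$ and let $q\ge2$ be even. The magnetization $M$ at height $j$ satisfies $\mathbb EM^q\le C_q2^{-ajq/2}$, where $C_q$ depends only on $q$ and $\theta$, and $C_2=1$.*

LEMMA 6 (Hiding the root). *Let $\theta<\theta_c$ and $\delta>0$. There is a $c>0$ such that, for large $d$ and $N\le2^{(\alpha(\theta)-\delta)d}$, the joint law of $\sigma_{\rm root}$ and $D_{\rm root}$ is within total variation distance $2^{-cd}$ of the product of its marginals.*

PROOF. Let $h=\lceil d(2a+1)/(4a+1)\rceil$ and $\rho=2^{-ah}$. Then $N\rho^2\le2^{-\delta d}$. Define
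$$L_v(\sigma)=\frac{\mathbb P[D_v\mid\sigma_v=\sigma]}{\mathbb P[D_v]},$$
with the edge signs averaged out. Its Fourier coefficients are
$$\hat L_v(S)=\mathbb E\Big[\prod_{i\in S}\sigma_v(i)\,\Big|\,D_v\Big],\qquad S\subseteq[N].$$
For internal $v$ they vanish when $|S|$ is odd, as one sees by flipping the signs of both edges below $v$.

Let $v$ have height greater than $h$, with children $1$ and $2$. Let $T_\theta$ multiply the coefficient of $S$ by $\theta^{|S|}$. Then
$$L_v=\frac{(T_\theta L_1)(T_\theta L_2)}{Z_v},\tag{10}$$
where $Z_v$ is the density of the law of $(D_1,D_2)$ with respect to the product $\mathbb P_\otimes$ of its marginals.

*The normalizations are close to $1$.* Given all the edge signs, the corresponding density is $\prod_{i\le N}(1+\xi_i)$. Here $\xi_i=\pm\theta^2M_{1,i}M_{2,i}$, where the $M$'s are the magnetizations of the children in sample $i$. Under the product law, $Z_v$ is the conditional expectation of this density given $(D_1,D_2)$. Given the signs, the $\xi_i$ are independent and centered, and $\|\xi_i\|_q=O_q(\rho)$ by Lemma 5.

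The partial products $Y_j$ form a martingale. Burkholder's and Minkowski's inequalities give
$$\|Y_j-1\|_q^2\le O_q(\rho^2)\sum_{i<j}\|Y_i\|_q^2 .$$
By induction $\|Y_j\|_q\le2$ for all $j\le N$. Jensen's inequality now gives $\mathbb E_\otimes|Z_v-1|^q=O_q((N\rho^2)^{q/2})$. Consequently
$$\mathbb P[Z_v<1-1/d]\le\mathbb P_\otimes[Z_v<1-1/d]=O_q\big(d^q2^{-q\delta d/2}\big).$$

Let $G_v$ be the event that $Z_z\ge1-1/d$ for all vertices $z$ of height greater than $h$ in the subtree of $v$. Taking $q>4/\delta$, we get $\mathbb P[G_{\rm root}^c]\le2^{-d}$ for large $d$.

*A recursion for the Fourier weights.* Put $W_v(S)=\mathbb E[\mathbf 1_{G_v}\hat L_v(S)^2]$. Negating all leaves in sample $i$ preserves the law of $D_v$ and the event $G_v$. It negates $\hat L_v(S)$ exactly when $i\in S$. So distinct coefficients are orthogonal on $G_v$. Changing measure to $\mathbb P_\otimes$ in (10), we obtain
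$$W_v(S)\le\frac1{1-1/d}\sum_{S_1\triangle S_2=S}\theta^{2|S_1|+2|S_2|}\,W_1(S_1)W_2(S_2).\tag{11}$$

*Comparison with a Gaussian.* We claim that at height $j\ge h$,
$$W_v(S)\le\mathbb E\,g^{|S|},\qquad g\sim\mathcal N(0,\tau_j),\quad\tau_j=\rho^2\big(2\theta^4(1+2/d)\big)^{j-h}.\tag{12}$$
This is immediate for empty $S$ and for odd $|S|$. At height $h$, revealing the signs can only increase $W_v(S)$. So $W_v(S)\le(\mathbb EM^2)^{|S|}\le\rho^{|S|}$, which gives (12).

Assume (12) at height $j$. Let $g_1,g_2$ be independent $\mathcal N(0,\tau)$ variables with $\tau=\theta^4\tau_j$. Note that $N\tau\le2^{-\delta d}$. The sum in (11) is at most
$$\mathbb E\big[(g_1+g_2)^{|S|}(1+g_1g_2)^{N-|S|}\big]\le\mathbb E\big[(g_1+g_2)^{|S|}e^{Ng_1g_2}\big]=\frac{\mathbb E\,\tilde g^{|S|}}{\sqrt{1-N^2\tau^2}},$$
where $\tilde g\sim\mathcal N(0,2\tau/(1-N\tau))$. The inequality holds term by term, because all mixed moments of $g_1,g_2$ are nonnegative. The equality follows by passing to the coordinates $g_1\pm g_2$.

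For even $|S|\ge2$, a prefactor $K\ge1$ can be absorbed by multiplying the variance by $K$. The resulting variance is at most $2\tau(1+2/d)=\tau_{j+1}$. This proves (12).

*Conclusion.* Since $2\theta^4=2^{-2a-1}$,
$$\tau_d=O\big(2^{-2ad-(d-h)}\big)=O\big(2^{-2\alpha(\theta)d}\big).$$
Therefore
$$\sum_{S\ne\varnothing}W_{\rm root}(S)\le\mathbb E(1+g)^N-1\le e^{N^2\tau_d/2}-1=O(2^{-2\delta d}).$$
By Parseval and Cauchy–Schwarz, the total variation distance is at most $\mathbb P[G_{\rm root}^c]$ plus the square root of this sum. □

4.2. *The reduction.* We now embed a parity in a regular nonsingular model.

PROOF OF THEOREM 2. For $\theta\ge\theta_c$ the claim follows from Proposition 1. Let $\theta<\theta_c$. We may assume $\delta<\alpha(\theta)-1$.

Choose a rational $\theta'\in(\theta,\theta_c)$ with $\alpha(\theta')>\alpha(\theta)-\delta/2$. Choose $K$ with $\theta'^K\le\beta_0$, and set $\varepsilon=\theta'^K/100$. Suppose that a learner as in the statement exists. We use it to find a parity $\chi(\omega)=\prod_{j\in T}\omega_j$ on $m$ variables.

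*The model.* States are pairs $(x,y)\in\{\pm1\}^2$. Put $\nu=m^{-2}$. Each edge multiplies the two coordinates by independent random signs.

- On an *$x$-edge with sign $s$*, their means are $1-2\nu$ for $x$ and $s\theta'$ for $y$.
- On a *$y$-edge*, their means are $\theta'$ for $x$ and $1-2\nu$ for $y$.
- A *twisted* $y$-edge first replaces $(x,y)$ by $(x,xy)$, and then acts as a $y$-edge.

Let $\Lambda=\lceil\ln^2m\rceil$, $J=m\Lambda+K$ and $d=\lceil D\log_2m\rceil$, where $D$ is a large constant. Take a path $u_0,\dots,u_{J+1}$, called the *spine*, with a uniform state at $u_0$. Its last $K$ edges are $x$-edges with sign $+1$, and the others are $y$-edges. For $j\in[m]$, the edge from $u_{j\Lambda}$ to $u_{j\Lambda+1}$ is twisted exactly when $j\in T$.

Join each of $u_1,\dots,u_J$ to the root of its own complete binary tree of depth $d$. All edges off the spine are $x$-edges with independent uniform signs. The resulting tree has $n=J2^d+2=\mathrm{poly}(m)$ leaves and does not depend on $T$.

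All matrices are doubly stochastic, with singular values $1$, $1-2\nu$, $\theta'$ and $\theta'(1-2\nu)$. So for large $D$ and $m$, the model is regular and $(\theta,\kappa)$-nonsingular for every choice of signs. Writing $\omega_j=x(u_{j\Lambda})$, we have
$$y(u_{J+1})=y(u_0)\,\chi(\omega)\,\xi.\tag{13}$$
Here $\xi$ is independent of $y(u_0)$ and of all $x$-coordinates. Its mean $\beta\le\beta_0$ is known and tends to $\theta'^K$.

Split a sample as $z=(z',z'')$. The part $z''$ consists of the $y$-coordinates at the leaves of the $J$ pendant trees, and $z'$ is the rest.

*Simulating the samples.* Along the $y$-edges of the spine, $x$ is resampled uniformly with probability $1-\theta'$ at each step. Except with superpolynomially small probability, a resampling occurs between every two consecutive vertices $u_{j\Lambda}$.

Given a noisy parity example, draw the resampling positions. Give the run containing $u_{j\Lambda}$ the $j$th input bit, and give the other runs uniform bits. Generate the remaining $x$-coordinates by their Markov rules. Draw $y(u_0)$, and obtain $y(u_{J+1})$ from the example's label by (13), adding noise to lower the mean from $\beta_0$ to $\beta$. This simulates $z'$ with superpolynomially small error, without knowledge of $T$.

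To simulate $z''$, draw the edge signs once. Then start each pendant tree from a fresh uniform bit in every sample.

We shall use $N=O(n^{\alpha(\theta)-\delta})$ samples in total. For large $D$ we have $N\le2^{(\alpha(\theta')-\delta/4)d}$. Given the spine, the $y$-coordinates of different pendant trees are independent of one another and of the $x$-coordinates. By Lemma 6, the $N$ simulated samples are therefore within total variation distance $J2^{-cd}+o(1)$ of $N$ true samples from the model with random signs. This is $o(1)$ for large $D$.

It remains to show that, for each fixed choice of signs, $T$ can be recovered from $N$ *true* samples by a procedure that does not know the signs.

*Recovering the parity.* Run the learner, and suppose that its output $Q$ is $\varepsilon$-accurate. Let $\iota$ negate $y(u_{J+1})$, and let $E=\{z:Q(z)>Q(\iota z)\}$.

Let $R_\pm$ be the law under which $z'$ is conditioned on $\xi=\pm1$, and $z''$ is drawn independently from its true marginal. Then $\iota$ exchanges $R_+$ and $R_-$. By Lemma 5, the true law of one sample is within $J(2\theta'^2)^{d/2}=o(1)$ of
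$$\tfrac{1+\beta}2R_++\tfrac{1-\beta}2R_-.$$
Each $\omega_j$ can be read from a single leaf with error probability $O(d\nu)$. So $R_+$ and $R_-$ are at distance $1-o(1)$. The set $E$ attains the total variation distance between $Q$ and $Q\circ\iota$. Hence
$$\beta\big(R_+(E)-R_-(E)\big)\ge\beta-4\varepsilon-o(1),$$
and thus $R_+(E)-R_-(E)\ge0.9$.

To predict $\chi(\omega)$, guess it at random and generate $z'$ as above, with the guess in place of $\chi(\omega)\xi$. Append the part $z''$ of an unused sample. Keep the guess if $z\in E$, and reverse it otherwise. For uniform $\omega$ this is correct with probability at least $0.95-o(1)$.

Comparing the predictions at a uniform $\omega$ and at $\omega$ with its $j$th bit negated decides whether $j\in T$, with error probability at most $0.1+o(1)$. Majority votes recover $T$ from $O(m\log m)\le n$ unused samples.

On simulated samples, the whole procedure thus finds $T$ with probability at least $2/3-o(1)$, in time $\mathrm{poly}(m)$. This contradicts the noisy parity assumption. □

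PROOF OF COROLLARY 1. For each fixed $\varepsilon$, a polynomial-time learner uses $O(n^s)$ samples, with $s$ independent of $\varepsilon$. Choose $\theta<\theta_c$ with $\alpha(\theta)>s+1$. The models just constructed have uniform marginals, and their determinants have absolute value $\theta'^2(1-2\nu)^2$. This lies in $(\beta_n,1/2]$ for large $n$, so the reduction applies. □

**5. Concluding remarks.** Several questions are left open.

- Theorem 2 holds a fortiori when the tree is unknown, but Theorem 1 uses the tree. Does an unknown topology change the exponent?
- For $\theta>1/6$ we have claimed the exponent only for regular models. We do not know whether very rare transitions or very long paths can move the threshold.
- The lower bound uses four states. For two states the exponent stays bounded as $\theta\to0$ by [6], and the question of a gap raised in [5] remains open.
- The degree of our running time grows with $k$. It would be useful to attain the same sample exponent without enumerating a grid of matrices.

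## APPENDIX: MOMENTS AND STATISTICAL BOUNDS

PROOF OF LEMMA 5. By relabeling we may take all edge signs to be $+1$. Let $x$ and $y$ be $\theta$ times the magnetizations of two siblings. Their parent has magnetization $(x+y)/(1+xy)$. The pair $(x,y)$ has density $1+xy$ with respect to the product of its marginals, which are symmetric. So the $q$th moment $m_q(j+1)$ at height $j+1$ is the expectation, under that product, of
$$f_q(x,y)=\frac12\left[\frac{(x+y)^q}{(1+xy)^{q-1}}+\frac{(x-y)^q}{(1-xy)^{q-1}}\right].$$
For $q=2$,
$$f_2=\frac{x^2+y^2-2x^2y^2}{1-x^2y^2}\le x^2+y^2,$$
and therefore $m_2(j)\le(2\theta^2)^j$.

For $q\ge4$, the function $(1-x^2y^2)^{q-1}(f_q-x^q-y^q)$ is a polynomial. It is even in each variable, vanishes on both axes and has no term of degree less than $q$. Since $|x|,|y|\le\theta<1$,
$$m_q(j+1)\le2\theta^qm_q(j)+O_q(1)\sum_{0<i<q/2}m_{2i}(j)\,m_{q-2i}(j).$$
By induction on $q$, the sum is $O_q((2\theta^2)^{jq/2})$. The claim follows because $2\theta^q<(2\theta^2)^{q/2}$. □

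PROOF OF PROPOSITION 1. Rounding all parameters to precision of order $\varepsilon/n$ gives a cover of radius $\varepsilon/20$ with $\exp(O(n\log(n/\varepsilon)))$ elements. A Scheffé tournament [9] gives the upper bound.

For the lower bound, join three equal complete binary trees at a vertex. Let each edge keep the state with a fixed probability in $(\theta,1)$ and otherwise resample it uniformly. Fix a balanced function $f:[4]\to\{\pm1\}$, and let $\tau=C_0/\sqrt n$. Given $s\in\{\pm1\}^{n/2}$, modify the $j$th pair of sibling leaves as follows: add $s_j\tau f/4$ to every row of the first leaf's matrix, and subtract it from every row of the second. For large $n$ these models are regular and $(\theta,\kappa)$-nonsingular.

Given the internal states, the differences of $f$ within the pairs are independent and bounded, with means $2s_j\tau$. Take $2^{\Omega(n)}$ vectors $s$ at mutual Hamming distance at least $n/8$. By Chebyshev's inequality, their leaf laws are at mutual distance at least $0.9$ when $C_0$ is large. Their relative entropies are $O(n\tau^2)=O(1)$, even with the internal states revealed. Fano's inequality gives the bound $\Omega(n)$. □
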